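# When does the Pareto principle force a dictatorship? Aggregation under uncertainty without preference diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakamura (2025) derived a necessary condition for the Pareto principle when variational Bewley preferences with linearly independent vNM functions are aggregated. In the same finite-state model, we give a necessary and sufficient condition that places no restriction on tastes. Under linear independence, it requires the planner's perception function to dominate the weighted *sum* of the individual ones, rather than their weighted maximum. We then determine how far the associated impossibility extends when each individual has one most plausible prior. With $m$ states, a Paretian planner must adopt the tastes and the most plausible prior of a single individual, for almost all profiles of these priors, if and only if every group whose vNM functions span $d$ dimensions has at most $(m-1)(d-1)$ members (one more if $\min\{m,d\}\le 2$).

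## 1 Introduction

A planner who follows every unanimous judgment has little room for compromise when people disagree about both probabilities and outcomes. Hylland and Zeckhauser (1979), Seidenfeld, Kadane and Schervish (1989), and Mongin (1995, 1998) established this for Subjective Expected Utility (SEU) preferences. Danan, Gajdos, Hill and Tallon (2016) extended it to the incomplete preferences of Bewley (2002).

Nakamura (2025) considered the variational Bewley preferences of Faro (2015). Here agent $i$ has a vNM function $u_i$ and a perception function $c_i$, which measures how implausible she finds each prior. His main theorem states that, if the individuals' vNM functions are linearly independent, the Pareto principle implies

$$u_0=\sum_i\alpha_iu_i\quad\text{(up to a constant)},\qquad c_0\ge\max_i\alpha_ic_i \tag{1}$$

for some nonnegative weights, where $0$ denotes the planner. Individuals with positive weights must therefore share a most plausible prior.

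This result leaves two questions. First, as Nakamura showed, (1) is not sufficient for the Pareto principle. What is the exact condition? Second, linear independence, also called Preference Diversity, rules out any society with more members than there are dimensions of outcomes. It is also used in the impossibility theorems of Danan et al. (2016) and Kurata and Nakamura (2025), and Mongin (1995) observed that nondictatorial solutions may exist without independence assumptions. How much diversity does the impossibility need?

Theorem 1 answers the first question for arbitrary tastes. Its simplest form applies when some pair of outcomes is strictly ranked in the same way by everybody. The Pareto principle then holds exactly when, for each prior $p$ with $c_0(p)<+\infty$, the planner's expected utility under $p$ is a weighted sum of individual expected utilities under priors $p_i$ with $\sum_i\alpha_ic_i(p_i)\le c_0(p)$. Under Preference Diversity, this replaces the maximum in (1) by a sum and turns the implication into an equivalence.

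Theorem 2 answers the second question for individuals who each have one most plausible prior. It identifies a counting condition on tastes, Weak Diversity, that is necessary and sufficient for dictatorship at almost all profiles of these priors. For example, take eleven states and vNM functions in general position in an eleven-dimensional space. Preference Diversity allows at most 11 individuals. We show that dictatorship remains generic with 100 individuals. With 101, there is an open set of belief profiles at which a Paretian SEU planner gives everyone a positive weight.

Our arguments draw on two lines of work. Theorem 1 rests on the duality between intersections of convex sets and infimal convolutions (Rockafellar, 1970). When perception functions take only the values $0$ and $+\infty$, it is closely related to the multi-utility aggregation theorem of Danan, Gajdos and Tallon (2015). For the aggregation of gradual perceptions under a common vNM function, see Dong-Xuan (2024).

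Theorem 2 reduces to asking when a combination of rank-one matrices again has rank one. If both factors of each matrix are generic and the coefficients are unrestricted, the answer follows from the generalized trisecant lemma (Chiantini and Ciliberto, 2002) and a degree count. Ranestad, Seigal and Wang (2024) give a real version, and the number $(m-1)(d-1)$ is familiar from tensor decomposition (e.g., Domanov and De Lathauwer, 2015). We borrow the degree count. The additional work here is to handle every fixed profile of tastes, however degenerate, and to obtain positive weights and probabilities.

Section 2 describes the model. Section 3 states and proves the two theorems and their corollaries. Section 4 treats multiple most plausible priors, large populations, and an approximate Pareto principle. Section 5 concludes.

## 2 Setup

There is a finite set $S$ of $m\ge2$ states, a set $N=\{1,\dots,n\}$ of $n\ge2$ individuals, and a planner $0$. Outcomes form a finite-dimensional Euclidean space $X$, and acts form the vector space $\mathcal F=X^S$. We write $\Delta(S)$ for the set of priors and $\sigma(q)=\sum_sq(s)$ for any vector $q$ indexed by $S$. By convention, $0\cdot(+\infty)=0$.

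**Definition 1 (Faro, 2015).** Let $u:X\to\mathbb R$ be affine and nonconstant, and let $c:\Delta(S)\to[0,+\infty]$ be convex and lower semicontinuous with minimum $0$. The *variational Bewley preference* $(u,c)$ is given by

$$f\succsim g\iff \sum_sp(s)u(f(s))+c(p)\ge\sum_sp(s)u(g(s))\quad\text{for all }p\in\Delta(S).$$

Throughout, every $i\in N\cup\{0\}$ has such a preference $(u_i,c_i)$. The set of her *most plausible priors* is $P_i=c_i^{-1}(0)$. An SEU preference is the case in which $c$ is finite at only one prior.

Additive constants in $u_i$ do not affect preferences, so we take each $u_i$ to be linear. For $q\in\mathbb R^S$ and a linear function $v$ on $X$, define the linear functional

$$(q\otimes v)(h)=\sum_sq(s)v(h(s)),\qquad h\in\mathcal F.$$

In coordinates, these functionals are the matrices of rank at most one. Note that $f\succsim_ig$ means $(p\otimes u_i)(g-f)\le c_i(p)$ for all $p$.

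**Definition 2.** A *decomposition* of a linear functional $\phi$ on $\mathcal F$ consists of $\alpha\in\mathbb R^n_+$ and $p_1,\dots,p_n\in\Delta(S)$ with $\phi=\sum_{i\in N}\alpha_i\,p_i\otimes u_i$. Its *cost* is $\sum_{i\in N}\alpha_ic_i(p_i)$. Let $G(\phi)$ be the infimum of these costs, with $\inf\emptyset=+\infty$, and let $\bar G$ be the largest lower semicontinuous function below $G$. The individuals' profile is *regular* if every zero-cost decomposition of $\phi=0$ has $\alpha=0$.

We will refer to three conditions on tastes, none of which is a standing assumption. For nonempty $J\subseteq N$, let $d(J)$ be the dimension of the span of $\{u_i\}_{i\in J}$. Put

$$\tau(d)=\begin{cases}(m-1)(d-1)&\text{if }\min\{m,d\}\ge3,\\ (m-1)(d-1)+1&\text{otherwise.}\end{cases}$$

The function $\tau$ is strictly increasing and $\tau(1)=1$, so $\tau(d)\ge d$.

**Assumption 1 (Preference Diversity).** The functions $u_1,\dots,u_n$ are linearly independent.

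**Assumption 2 (Minimal Agreement).** Some $x\in X$ has $u_i(x)>0$ for all $i\in N$.

**Assumption 3 (Weak Diversity).** Every nonempty $J\subseteq N$ has $|J|\le\tau(d(J))$.

**Remark 1.** Preference Diversity implies the other two assumptions. Minimal Agreement implies regularity, as one sees by evaluating a decomposition of $0$ at the constant act $x$. We say that tastes are in *general position* if any $d(N)$ of the $u_i$ are linearly independent. In that case, Weak Diversity reduces to $n\le\tau(d(N))$.

Without Preference Diversity, utilitarian weights need not be unique. We therefore use the following terminology.

**Definition 3.** The planner *respects* $i\in N$ if, for some $p\in P_0$, the functional $p\otimes u_0$ has a zero-cost decomposition with $\alpha_i>0$. The planner is *dictatorial* if there is $i\in N$ such that $u_0$ is a positive multiple of $u_i$ and $P_0\subseteq P_i$.

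## 3 Results

The axiom under study is the following.

**Standard Pareto.** Whenever $f\succsim_ig$ for every $i\in N$, also $f\succsim_0g$.

Our first result characterizes it for arbitrary tastes.

**Theorem 1.** *Let all individuals and the planner have variational Bewley preferences.*

*(i) Standard Pareto holds if and only if $c_0(p)\ge\bar G(p\otimes u_0)$ for all $p\in\Delta(S)$.*

*(ii) If the profile is regular, in particular under Minimal Agreement, then $\bar G=G$ and every finite value of $G$ is attained. In that case, Standard Pareto holds if and only if, for each $p$ with $c_0(p)<+\infty$, there are $\alpha\in\mathbb R^n_+$ and $p_1,\dots,p_n\in\Delta(S)$ such that*

$$p(s)u_0=\sum_{i\in N}\alpha_ip_i(s)u_i\ \ \text{ for all }s\in S,\qquad c_0(p)\ge\sum_{i\in N}\alpha_ic_i(p_i). \tag{2}$$

When the utilitarian weights are unique, the condition takes a closed form.

**Corollary 1.** *Standard Pareto implies that $u_0=\sum_i\alpha_iu_i$ for some $\alpha\in\mathbb R^n_+$. If exactly one such $\alpha$ exists, then $\bar G(p\otimes u_0)=\sum_i\alpha_ic_i(p)$ for all $p$. In particular, under Preference Diversity, Standard Pareto holds if and only if there is $\alpha\in\mathbb R^n_+$ with*

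$$u_0=\sum_{i\in N}\alpha_iu_i\qquad\text{and}\qquad c_0\ge\sum_{i\in N}\alpha_ic_i. \tag{3}$$

Since (3) implies (1), this contains Theorem 1 of Nakamura (2025). It also shows that, under Preference Diversity, a Paretian planner respects exactly the individuals with positive utilitarian weights.

If tastes are linearly dependent, the priors $p_i$ in (2) can differ from $p$. The next example shows that this makes compromise possible.

**Example 1.** Let $m=2$, $X=\mathbb R^2$, $u_1(x)=x_1$, $u_2(x)=x_2$, and $u_3(x)=x_1+x_2$. Let $\pi_i$ be the probability of the first state that $i$ finds most plausible, and suppose that $\max\{\pi_1,\pi_2\}<\pi<\pi_3$. The weights

$$\alpha_1=\frac{\pi_3-\pi}{\pi-\pi_1},\qquad\alpha_2=\frac{\pi_3-\pi}{\pi-\pi_2},\qquad\alpha_3=1$$

satisfy $\sum_i\alpha_i(\pi_i-\pi)u_i=0$. By (2), the SEU planner with prior $(\pi,1-\pi)$ and $u_0=\sum_i\alpha_iu_i$ satisfies Standard Pareto and respects everyone.

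Our second result identifies the tastes for which an escape from dictatorship can survive small changes in beliefs. When $P_i=\{p_i\}$ for all $i\in N$, we call $(p_1,\dots,p_n)$ the *belief profile*. This case covers all strictly convex perception functions, as well as SEU. "Null" and "almost all" refer to Lebesgue measure.

**Theorem 2.** *Fix $u_1,\dots,u_n$, and suppose that each individual has exactly one most plausible prior.*

*(i) If Weak Diversity holds, there is a closed null set $E\subseteq\Delta(S)^n$ such that, at any belief profile outside $E$, every variational Bewley planner satisfying Standard Pareto is dictatorial.*

*(ii) If Weak Diversity fails, there is a nonempty open set $O\subseteq\Delta(S)^n$ such that, at any belief profile in $O$, some SEU planner satisfies Standard Pareto and is not dictatorial.*

*The sets $E$ and $O$ depend only on $S$ and $u_1,\dots,u_n$.*

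With two states, Weak Diversity coincides with Preference Diversity. With three or more states it is weaker, and the number of individuals it allows grows linearly in $m$. For tastes in general position, the same threshold decides whether *everyone* can be respected.

**Corollary 2.** *Suppose that each individual has exactly one most plausible prior, and let $d=d(N)$.*

*(i) If $n\le\tau(d)$, then at almost all belief profiles no planner respects all individuals.*

*(ii) If $n>\tau(d)$ and tastes are in general position, then on a nonempty open set of belief profiles some SEU planner satisfies Standard Pareto and respects all individuals.*

We now turn to the proofs.

**Proof of Theorem 1.** *Part (i).* The function $G$ is nonnegative and positively homogeneous, and $G(0)=0$. It is also subadditive. Indeed, given decompositions $(\alpha,(p_i))$ of $\phi$ and $(\alpha',(p_i'))$ of $\phi'$, use the weights $\alpha_i+\alpha_i'$ and the priors $(\alpha_ip_i+\alpha_i'p_i')/(\alpha_i+\alpha_i')$, with any prior when the weight is zero. This decomposes $\phi+\phi'$, and by convexity of the $c_i$ its cost is at most the sum of the two costs.

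Let

$$K=\{h\in\mathcal F:(p\otimes u_i)(h)\le c_i(p)\text{ for all }i\in N,\ p\in\Delta(S)\}.$$

All individuals weakly prefer $f$ to $g$ exactly when $g-f\in K$. We claim that

$$K=\{h\in\mathcal F:\phi(h)\le G(\phi)\text{ for all }\phi\}.$$

The inclusion $\subseteq$ follows by taking weighted sums of the inequalities defining $K$. The reverse inclusion follows from $G(p\otimes u_i)\le c_i(p)$.

The lower semicontinuous hull of a proper, positively homogeneous convex function $G$ is the support function of the set just displayed (Rockafellar, 1970, Corollary 13.2.1). Thus

$$\sup_{h\in K}\phi(h)=\bar G(\phi)\quad\text{for all }\phi. \tag{4}$$

Standard Pareto says that $(p\otimes u_0)(h)\le c_0(p)$ for all $h\in K$ and all $p$. Together with (4), this proves (i).

*Part (ii).* Let $\bar G(\phi)<+\infty$. Choose functionals $\phi^t\to\phi$ and decompositions $(\alpha^t,(p_i^t))$ of them whose costs converge to $\bar G(\phi)$. Passing to a subsequence, we may assume that $p_i^t\to p_i$ for each $i$.

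Suppose that $(\alpha^t)$ is unbounded. Along a further subsequence, $\|\alpha^t\|\to\infty$ and $\alpha^t/\|\alpha^t\|\to\hat\alpha\ne0$. Dividing the decompositions by $\|\alpha^t\|$ gives $\sum_i\hat\alpha_i\,p_i\otimes u_i=0$. If $\hat\alpha_i>0$, then $\alpha_i^t\to\infty$ while $\alpha_i^tc_i(p_i^t)$ stays bounded, so $c_i(p_i)=0$ by lower semicontinuity. This contradicts regularity.

We may therefore assume that $\alpha^t\to\alpha$. Then $(\alpha,(p_i))$ decomposes $\phi$. Moreover, $\alpha_ic_i(p_i)\le\liminf_t\alpha_i^tc_i(p_i^t)$, trivially if $\alpha_i=0$ and by lower semicontinuity otherwise. The cost of this decomposition is thus at most $\bar G(\phi)$. Since $\bar G\le G$, the two functions coincide and the infimum is attained. The last statement now follows from (i). ∎

**Proof of Corollary 1.** Under Standard Pareto, $\bar G(p\otimes u_0)=0$ for $p\in P_0$. Hence $p\otimes u_0$ is a limit of decomposable functionals. Restricting them to constant acts shows that $u_0$ lies in the closure of the convex cone generated by $u_1,\dots,u_n$. This cone is finitely generated, hence closed.

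Now suppose that the weight vector $\alpha$ exists and is unique. If $\alpha'$ is the weight vector of a decomposition of $0$, then $\alpha+\alpha'$ also represents $u_0$, so $\alpha'=0$. The profile is thus regular, and $\bar G=G$.

Let $(\alpha',(p_i))$ decompose $p\otimes u_0$. For each $s$, the nonnegative weights $\alpha_i'p_i(s)+(1-p(s))\alpha_i$ represent $u_0$. Uniqueness gives $\alpha_i'p_i(s)=\alpha_ip(s)$. Summing over $s$ yields $\alpha'=\alpha$, and hence $p_i=p$ whenever $\alpha_i>0$. Conversely, $(\alpha,(p,\dots,p))$ is a decomposition. Therefore $G(p\otimes u_0)=\sum_i\alpha_ic_i(p)$, and Theorem 1 gives (3). ∎

For Theorem 2 we temporarily allow complex weights and priors. A property is *generic* if it holds outside a proper algebraic subset. We use four classical facts.

- **(F1)** The complex $a\times b$ matrices of rank at most $r\le\min\{a,b\}$ form an algebraic set of codimension $(a-r)(b-r)$ (Harris, 1992, Proposition 12.2).
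- **(F2)** If $\dim V=d$, the rank-one tensors form a smooth variety $\Sigma\subseteq\mathbb P(\mathbb C^S\otimes V)$, the Segre variety. It has codimension $(m-1)(d-1)$ and degree $\binom{m+d-2}{m-1}$ (Harris, 1992, Example 18.15). Its tangent space at $p\otimes v$ is the projectivization of $p\otimes V+\mathbb C^S\otimes v$.
- **(F3)** A projective variety of codimension $\kappa$ meets every linear subspace of dimension $\kappa+1$ in infinitely many points (Hartshorne, 1977, Theorem I.7.2). If it meets a linear subspace of dimension $\kappa$ transversally, the number of intersection points equals its degree (Bézout's theorem; Harris, 1992, Theorem 18.3).
- **(F4)** A finite family of vectors can be split into $k$ linearly independent subfamilies if every subfamily has at most $k$ times as many members as the dimension of its span (Edmonds, 1965).

Fix a nonempty $J\subseteq N$, and write $j=|J|$ and $d=d(J)$. Let $V_J$ be the complex span of $\{u_i\}_{i\in J}$, and let $H=\{q\in\mathbb C^S:\sigma(q)=1\}$. Define

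$$B_J=\Big\{(p_i)\in H^J:\ \operatorname{rank}\sum_{i\in J}\alpha_i\,p_i\otimes u_i\le1\text{ for some }\alpha\in(\mathbb C\setminus\{0\})^J\Big\},$$

and let $\bar B_J$ be the smallest algebraic set containing $B_J$.

We need a parametrization of $B_J$. The linear map $(q_i)\mapsto\sum_{i\in J}q_i\otimes u_i$ sends $(\mathbb C^S)^J$ onto $\mathbb C^S\otimes V_J$, so its kernel $Z_J$ has dimension $m(j-d)$. For $\omega=(p,a,z)\in\mathbb C^S\times\mathbb C^J\times Z_J$, put

$$q_i(\omega)=a_ip+z_i,\qquad\Psi_J(\omega)=\big(q_i(\omega)/\sigma(q_i(\omega))\big)_{i\in J}, \tag{5}$$

where $\Psi_J$ is defined when all denominators are nonzero. The image of $\Psi_J$ is exactly $B_J$. Indeed, $\sum_iq_i(\omega)\otimes u_i=p\otimes\sum_ia_iu_i$. Conversely, if $\sum_i\alpha_ip_i\otimes u_i=p\otimes\sum_ia_iu_i$, we can take $z_i=\alpha_ip_i-a_ip$.

**Lemma 1.** *If $2\le j\le\tau(d)$, then $\bar B_J$ has codimension at least $\tau(d)+1-j$ in $H^J$.*

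**Proof.** Note that $d\ge2$, because $\tau(1)=1$. By (F1), the tuples $(q_i)$ for which $\sum_iq_i\otimes u_i$ has rank at most one form an algebraic cone of dimension $m(j-d)+m+d-1$. The set $B_J$ is obtained from this cone by the normalization in (5), which is unchanged when all $q_i$ are multiplied by one scalar. Hence $\dim\bar B_J\le m(j-d)+m+d-2$. Since $\dim H^J=j(m-1)$, the codimension is at least $(m-1)(d-1)+1-j$. This settles the case $m,d\ge3$.

If $\min\{m,d\}=2$, then $\tau(d)=m+d-2$. View $z\in Z_J$ as an $m\times j$ matrix. Each row is a linear relation among the $u_i$, so $z$ has rank at most $j-d$. By (5), every element of $B_J$, viewed as a matrix, has rank at most $r=j-d+1$. Here $r<m$ and $r<j$. Rescaling columns does not change rank, so (F1) gives codimension at least $(m-r)(j-r)$ within $H^J$ as well. This is at least $m-r=\tau(d)+1-j$. ∎

**Lemma 2.** *Let $J$ be minimal under inclusion among the nonempty sets with $|J|>\tau(d(J))$. Then each $u_i$ with $i\in J$ lies in the span of $\{u_l\}_{l\in J\setminus\{i\}}$, and a generic element of $H^J$ belongs to $B_J$.*

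**Proof.** We have $j\ge2$. For $i\in J$, minimality gives

$$j-1\le\tau(d(J\setminus\{i\}))\le\tau(d)\le j-1.$$

Thus $j=\tau(d)+1$. Since $\tau$ is strictly increasing, also $d(J\setminus\{i\})=d$, which is the first claim. If $d=1$, then $B_J=H^J$. So let $d\ge2$, and put $\kappa=(m-1)(d-1)$.

Lemma 1 applies to every proper subset $I\subset J$ with $|I|\ge2$. A generic $(p_i)\in H^J$ therefore has $(p_i)_{i\in I}\notin B_I$ for all such $I$. Suppose that such a profile also lies outside $B_J$. Then any combination $\sum_i\alpha_ip_i\otimes u_i$ of rank at most one has at most one nonzero coefficient. It follows that the tensors $p_i\otimes u_i$ are linearly independent, and that their projective span $\Lambda$, of dimension $j-1$, meets $\Sigma\subseteq\mathbb P(\mathbb C^S\otimes V_J)$ in exactly these $j$ points. We show that this is impossible for a generic profile.

*Case 1: $\min\{m,d\}=2$.* Here $\dim\Lambda=\kappa+1$, so $\Lambda\cap\Sigma$ is infinite by (F3).

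*Case 2: $m,d\ge3$.* Here $\dim\Lambda=\kappa$. Fix $i\in J$. By (F2), transversality at $p_i\otimes u_i$ means that $p_i\otimes V_J+\mathbb C^S\otimes u_i$ and the tensors $p_l\otimes u_l$, $l\ne i$, together span $\mathbb C^S\otimes V_J$. Equivalently, the images of these $\kappa$ tensors form a basis of

$$(\mathbb C^S/\mathbb Cp_i)\otimes(V_J/\mathbb Cu_i).$$

The spanning condition fails on an algebraic subset of $H^J$. It therefore holds generically if it holds at one profile.

To find such a profile, note that every nonempty $I\subseteq J\setminus\{i\}$ satisfies

$$|I|\le(m-1)\big(d(I\cup\{i\})-1\big).$$

For $I=J\setminus\{i\}$ this is an equality. For smaller $I$ it follows from minimality and $\tau(e)\le(m-1)(e-1)+1$. Now $d(I\cup\{i\})-1$ is the dimension spanned by $\{u_l\}_{l\in I}$ modulo $u_i$. By (F4), we can split $J\setminus\{i\}$ into sets $I_1,\dots,I_{m-1}$, each of which is linearly independent modulo $u_i$. Let $p_l$ be the point mass at the $t$-th state for $l\in I_t$, and let $p_i$ be the point mass at the $m$-th state. The $\kappa$ images are then independent, as required.

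For a generic profile, the intersection is thus transversal at all $j$ points. By (F2), (F3) and Vandermonde's identity,

$$j=\binom{m+d-2}{m-1}=\sum_{t\ge0}\binom{m-1}{t}\binom{d-1}{t}>1+\kappa=j,$$

where the inequality is strict because the term $t=2$ is positive. This is a contradiction. ∎

**Proof of Theorem 2.** *Part (i).* Let $E$ consist of the profiles in $\Delta(S)^n$ with $(p_i)_{i\in J}\in\bar B_J$ for some $J$ with $|J|\ge2$. By Weak Diversity and Lemma 1, each such $\bar B_J$ is a proper algebraic subset. Hence $E$ is closed and null. For later use, we prove dictatorship for arbitrary sets $P_i$ satisfying

$$(P_1\times\dots\times P_n)\cap E=\emptyset. \tag{6}$$

Take a zero-cost decomposition of a functional of rank at most one, and let $J=\{i:\alpha_i>0\}$. Its priors satisfy $p_i\in P_i$ for $i\in J$. If $|J|\ge2$, then $(p_i)_{i\in J}\in B_J$, contrary to (6). So $|J|\le1$. Applied to the zero functional, this shows that the profile is regular.

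Now assume Standard Pareto and let $p\in P_0$. By Theorem 1(ii), $p\otimes u_0$ has a zero-cost decomposition. Hence $p\otimes u_0=\alpha_i\,p_i\otimes u_i$ for a single $i$, with $\alpha_i>0$ and $p_i\in P_i$. Restricting to constant acts gives $u_0=\alpha_iu_i$, and so $p=p_i$. Weak Diversity excludes proportional vNM functions, so $i$ does not depend on $p$. Thus $P_0\subseteq P_i$.

*Part (ii).* Take $J$ as in Lemma 2. Let $L$ be the set of $l\in N\setminus J$ for which $u_l$ lies in the span of $\{u_i\}_{i\in J}$. We construct a planner who respects every member of $J\cup L$.

*Choosing a base point.* By Lemma 2, the image of $\Psi_J$ has positive measure in $H^J$. By Sard's theorem, the Jacobian of $\Psi_J$ has full rank $j(m-1)$ somewhere. The space $Z_J$ has a real basis, and in the corresponding coordinates $\Psi_J$ is rational with real coefficients. A nonzero minor of its Jacobian is therefore nonzero on a dense open set of *real* parameters $\omega$.

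For each $i\in J$, the vectors $z_i$ and $p$ are also linearly independent on a dense open set of real parameters. It suffices to exhibit one such parameter. Lemma 2 provides a real relation $\sum_{l\in J}\gamma_lu_l=0$ with $\gamma_i\ne0$, and we can set $z_l=\gamma_lw$ with $w$ and $p$ independent.

Choose a real $\omega^*=(p^*,a^*,z^*)$ in all these dense open sets. Take it close to a point at which $p$ is uniform, $z=0$, all $a_i>0$, and $\sum_ia_iu_i\ne0$. Then $p^*$ and all $q_i(\omega^*)$ are strictly positive, $\sum_ia_i^*u_i\ne0$, and no $q_i(\omega^*)$ is proportional to $p^*$. Put $(p_i^*)_{i\in J}=\Psi_J(\omega^*)$. For $l\notin J$, choose a full-support prior $p_l^*\ne p^*/\sigma(p^*)$.

*Perturbing it.* For $l\in L$, write $u_l=\sum_{i\in J}b_{li}u_i$ with real $b_{li}$. Given a real $\omega=(p,a,z)$, a number $\eta$, and a belief profile $(p_i)_{i\in N}$, define

$$\tilde q_i=a_ip+z_i-\eta\sum_{l\in L}b_{li}p_l\qquad(i\in J).$$

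Then

$$\sum_{i\in J}\tilde q_i\otimes u_i+\eta\sum_{l\in L}p_l\otimes u_l=p\otimes\sum_{i\in J}a_iu_i. \tag{7}$$

Consider the equations $\tilde q_i/\sigma(\tilde q_i)=p_i$, $i\in J$, in the unknown $\omega$. At $\eta=0$ and the belief profile $(p_i^*)$, they are solved by $\omega^*$, and their derivative in $\omega$ has full rank $j(m-1)$. By the implicit function theorem, for some small $\eta>0$ and some neighborhood $O$ of $(p_i^*)$, they have a real solution close to $\omega^*$ at every belief profile in $O$.

For this solution, set

$$p_0=p/\sigma(p),\qquad u_0=\sigma(p)\sum_{i\in J}a_iu_i.$$

Let $\alpha_i=\sigma(\tilde q_i)$ on $J$, $\alpha_l=\eta$ on $L$, and let the other weights be zero. If $\eta$ and $O$ are small enough, continuity ensures that $p_0\in\Delta(S)$, $u_0\ne0$, $\alpha_i>0$ on $J$, and $p_0\ne p_i$ for all $i\in N$.

Equation (7) is now a zero-cost decomposition of $p_0\otimes u_0$. By Theorem 1(i), the SEU planner $(u_0,p_0)$ satisfies Standard Pareto. This planner respects every member of $J\cup L$ and is not dictatorial. ∎

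**Proof of Corollary 2.** For (i), suppose that the planner respects everyone. Add up the $n$ decompositions provided by Definition 3. The result is an identity $q\otimes u_0=\sum_i\alpha_i\,p_i\otimes u_i$ in which all $\alpha_i>0$ and $(p_i)$ is the belief profile. This profile therefore lies in $B_N$, whose real points form a null set by Lemma 1.

For (ii), Weak Diversity fails. The set $J$ in the proof of Theorem 2(ii) has $|J|>\tau(d(J))\ge d(J)$, so its vNM functions are dependent. General position then forces $d(J)=d$, and hence $J\cup L=N$. ∎

**Remark 2 (Exceptional beliefs).** The set $E$ cannot be dispensed with unless Preference Diversity holds. Let $\sum_i\gamma_iu_i=0$ be a relation with nonempty support $J$, and choose $\alpha_i>0$ on $J$ with $u_0=\sum_{i\in J}\alpha_iu_i\ne0$. Take a full-support prior $p$ and a small $\delta\ne0$ with $\sigma(\delta)=0$. Let $p_i=p+(\gamma_i/\alpha_i)\delta$ on $J$, let $p_i\ne p$ elsewhere, and suppose that $P_i=\{p_i\}$. Then $p\otimes u_0=\sum_{i\in J}\alpha_ip_i\otimes u_i$. The SEU planner $(u_0,p)$ is therefore Paretian, although $c_i(p)>0$ for every $i\in N$. In particular, for any linearly dependent tastes, (1) ceases to be necessary.

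**Remark 3 (Regularity).** Theorem 1(ii) can fail without regularity. Let $n=2$, $X=\mathbb R$, $u_1(x)=x=-u_2(x)$, and $c_1(p)=c_2(p)=\|p-\bar p\|^2$ with $\bar p$ uniform. Then $K=\{0\}$, so every planner is Paretian. Yet $p\otimes u_1$ has no zero-cost decomposition when $p\ne\bar p$.

## 4 Discussion

This section relaxes the uniqueness of most plausible priors, asks how common compromise is above the threshold, and measures the cost of compromise under Preference Diversity.

### 4.1 Several Most Plausible Priors

Because Lemma 1 bounds a codimension, it also gives an impossibility when the sets $P_i$ have positive dimension. An individual whose set has dimension $k$ counts as $k+1$ people.

**Proposition 1.** *Fix tastes and nonempty compact convex sets $Q_i\subseteq\Delta(S)$ such that*

$$\sum_{i\in J}(1+\dim Q_i)\le\tau(d(J))\quad\text{whenever }|J|\ge2.$$

*For almost all $(t_1,\dots,t_n)$ with $t_i\in\mathbb R^S$ and $\sigma(t_i)=0$, the following holds. If $P_i=Q_i+t_i$ for all $i\in N$, then every variational Bewley planner satisfying Standard Pareto is dictatorial.*

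**Proof.** The hypothesis implies Weak Diversity, so it suffices to verify (6). If (6) fails, then for some $J$ with $j=|J|\ge2$, the tuple $(t_i)_{i\in J}$ is the difference between a real point of $\bar B_J$ and a point of $\prod_{i\in J}\operatorname{aff}Q_i$. By Lemma 1, such differences form a semialgebraic set of dimension at most

$$j(m-1)-\big(\tau(d(J))+1-j\big)+\sum_{i\in J}\dim Q_i<j(m-1).$$

This set is null. ∎

### 4.2 Large Populations

Corollary 2 does not say how large its open set is. For symmetrically distributed beliefs, respecting everyone becomes likely once $n$ exceeds $2(m-1)d(N)$.

**Proposition 2.** *Suppose that tastes are in general position and satisfy Minimal Agreement, and let $D=(m-1)d(N)$. Let $P_i=\{p_i\}$, where the $p_i$ are drawn independently from densities on $\Delta(S)$ that are symmetric about a common prior $\bar p$. With probability at least*

$$1-2^{1-n}\sum_{t=0}^{D-1}\binom{n-1}{t},$$

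*some SEU planner with prior $\bar p$ satisfies Standard Pareto and respects all individuals.*

**Proof.** We may assume that $n>D$, since otherwise the bound is zero. The vectors $w_i=(p_i-\bar p)\otimes u_i$ lie in a space of dimension $D$. Any $D$ of them are almost surely independent. To see that their determinant is a nonzero polynomial, split them into $m-1$ groups of size $d(N)$, and let $p_i-\bar p$ equal the $t$-th vector of a basis of $\ker\sigma$ on the $t$-th group.

The joint law of the $w_i$ is also invariant under sign changes. Under these two conditions, the probability that all $w_i$ lie in an open half-space bounded by a hyperplane through the origin is $2^{1-n}\sum_{t<D}\binom{n-1}{t}$ (Wendel, 1962).

Outside this event, separation gives a nonzero $\alpha\ge0$ with $\sum_i\alpha_iw_i=0$. Its support has more than $D$ members, so the corresponding vectors span the space. We can thus give all other individuals small positive weights and restore the equation by slightly adjusting the weights on the support. Now $\sum_i\alpha_ip_i\otimes u_i=\bar p\otimes u_0$ for $u_0=\sum_i\alpha_iu_i$, which is nonzero by Minimal Agreement. Theorem 1 completes the proof. ∎

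The bound equals $1/2$ at $n=2D$ and, for fixed $D$, tends to one exponentially fast in $n$. By Corollary 2, the true probability is zero when $n\le\tau(d(N))$.

### 4.3 An Approximate Pareto Principle

Nakamura (2025) asked whether some reasonable weakening of Standard Pareto yields a possibility result. One candidate allows a bounded violation, in the spirit of Nascimento (2025). Fix $u_0$ and $\varepsilon\in[0,+\infty)$.

**$\varepsilon$-Pareto.** If $f\succsim_ig$ for every $i\in N$ and $x$ is an outcome with $u_0(x)=\varepsilon$, then $f+x\succsim_0g$.

**Proposition 3.** *Assume Preference Diversity, and let $u_0=\sum_i\alpha_iu_i$ with $\alpha\in\mathbb R^n_+\setminus\{0\}$. Then $\varepsilon$-Pareto holds if and only if $c_0+\varepsilon\ge\sum_i\alpha_ic_i$. A perception function $c_0$ with this property exists if and only if*

$$\varepsilon\ge\varepsilon^*:=\min_{p\in\Delta(S)}\sum_{i\in N}\alpha_ic_i(p).$$

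*When $\varepsilon=\varepsilon^*$, the smallest such function is $\sum_i\alpha_ic_i-\varepsilon^*$.*

**Proof.** The axiom says that $(p\otimes u_0)(h)\le c_0(p)+\varepsilon$ for all $h\in K$ and all $p$. The first claim therefore follows from (4) and Corollary 1. Evaluating the inequality at $p\in P_0$ gives $\varepsilon\ge\varepsilon^*$. Conversely, if $\varepsilon^*$ is finite, then $\sum_i\alpha_ic_i-\varepsilon^*$ is convex and lower semicontinuous with minimum zero. It satisfies the inequality for all $\varepsilon\ge\varepsilon^*$, with equality at $\varepsilon=\varepsilon^*$. ∎

For example, let $c_i$ be $\theta_i>0$ times the relative entropy with respect to a full-support prior $p_i$. Put

$$\theta=\sum_i\alpha_i\theta_i,\qquad r(s)=\prod_ip_i(s)^{\alpha_i\theta_i/\theta}.$$

Collecting logarithms shows that $\varepsilon^*=-\theta\log\sigma(r)$, and that the smallest $c_0$ is $\theta$ times the relative entropy with respect to the geometric pool $r/\sigma(r)$. The required violation tends to zero as the $p_i$ approach a common prior.

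## 5 Concluding Remarks

We have characterized Standard Pareto for variational Bewley preferences with arbitrary tastes, keeping the finite state space and Euclidean outcome space of Nakamura (2025). When most plausible priors are unique, Weak Diversity is the exact condition under which the axiom forces a dictatorship at almost all belief profiles.

Two questions remain open. First, Corollary 2(ii) assumes general position. For other tastes, Theorem 2 decides whether dictatorship can be avoided on an open set of beliefs, but we do not have a counting criterion for when everyone can be respected on such a set. Second, the condition in Proposition 1 is only shown to be sufficient. We have not determined the exact threshold for sets of most plausible priors of positive dimension.
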